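\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cov}{\mathrm{cov}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A short proof of the sharp omitted-variable bias formula,
with an application to the Baron--Kenny approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leaving a confounder out of a regression biases the coefficient of the exposure.
Zhang and Ding express this bias through two matrix partial correlations, allowing
all variables to be vectors. They also show that the formula is sharp, in that the
observed data place no restriction on its sensitivity parameters. We derive their
whole theorem from one orthogonal decomposition of the confounder. Solving the
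decomposition gives the bias, taking its covariance gives the accompanying
covariance identity, and using it as a definition gives sharpness. The only tool
is projection onto an orthonormal family. The same decomposition gives a short
derivation of the sharp sensitivity bounds for the Baron--Kenny approach to
mediation. With two or more confounders, it also describes the joint range of the
direct and indirect effects by $2\times2$ matrix inequalities.
\end{abstract}

\noindent{\bf Keywords}: causal inference; mediation; omitted-variable bias;
partial correlation; sensitivity analysis; whitening

\section{Introduction}

\subsection{Omitted-variable bias and partial correlations}

An analyst who cannot measure a confounder can still ask how strong it would have
to be to change a conclusion. In least squares, the classical answer is Cochran's
formula, which writes the omitted-variable bias (OVB) as a product of two
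regression coefficients \citep{cochran1938,cox2007}. For a scalar outcome and
exposure, \citet{hosman2010} and \citet{cinelli2020} replace these coefficients by
scale-free parameters. \citet{freidling2023} develop the algebra of such
parameters from projections in Hilbert space, and \citet{chernozhukov2022} treat
nonlinear models by comparing long and short regression functions.

\citet{zhang2022} allow the outcome, exposure, and confounder all to be vectors.
Their main result is their Theorem 2, which contains their Theorem 1 and supports
their sensitivity analysis for mediation.\footnote{We follow the numbering of the
version of \citet{zhang2022} in which Theorem 2 appears in Section 2.4.} It
consists of an OVB formula and a sharpness statement, which they prove by separate
arguments. The first combines Cochran's formula with partial regression. The
second passes through block covariance matrices and their Schur complements. We
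know of no other proof of the full theorem.

\subsection{Our contributions}

We first prove both parts of the theorem from a single decomposition. The
observation behind the proof is that a matrix partial correlation is already a
regression coefficient, in either direction, between two whitened residuals. The
bias can therefore be read from an identity between random vectors, and a
confounder with prescribed parameters can be written down from the same identity.
No block covariance matrix is needed.

We then apply the decomposition to the approach of \citet{baron1986}. It gives the
direct and indirect effects immediately in the parameters that follow the causal
order, and it reduces their sharp bounds to the Cauchy--Schwarz inequality. Scalar
and vector confounders need no separate treatment. We also obtain the joint range
for the two effects with a vector confounder, a problem that \citet{zhang2022}
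address numerically.

The ingredients are classical. Substituting one regression into another is the
textbook proof of Cochran's formula \citep[Chapter 9]{ding2024}. In a factor
model, \citet{kang2023} express the bias after standardizing the confounder by its
covariance given the exposure, as we do. That successive partial correlations vary
freely is familiar from multivariate time series \citep{morf1978}, Schur
parameters \citep{constantinescu1996}, and correlation matrices \citep{joe2006}.
The combination $R^{\T}e+(I-R^{\T}R)^{1/2}v$ used below is a standard device of
that literature. Our contribution to the theorem is the shorter route through
these ideas, which Section \ref{sec::compare} compares with the original.

\subsection{Notation and definitions}

Random vectors are columns with finite second moments, and $x$ is orthogonal to
$z$ if $E(xz^{\T})=0$. Matrix square roots are symmetric and positive
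semidefinite. We write $\|\cdot\|_2$ for the spectral norm,
$\mathbb{B}_{p\times q}$ for the $p\times q$ matrices of norm less than $1$, and
$\mathbb{S}_q^{++}$ for the $q\times q$ positive definite matrices. The relation
$A\preceq B$ means that $B-A$ is positive semidefinite.

\begin{definition}
The least squares residual $x_{\perp z}$ is the unique vector that is orthogonal
to $z$ and differs from $x$ by a linear function of $z$. The fitted value is
$x-x_{\perp z}$.
\end{definition}

\begin{definition}
A random vector is white if it has mean $0$ and covariance $I$. The whitened
version of a centered vector $x$ with invertible covariance is $\cov(x)^{-1/2}x$.
When $z$ contains the constant $1$, the matrix partial correlation
$$
R_{y\sim x\mid z}=\cov(y_{\perp z})^{-1/2}\cov(y_{\perp z},x_{\perp z})
\cov(x_{\perp z})^{-1/2}
$$
is the covariance between the whitened versions of $y_{\perp z}$ and $x_{\perp z}$.
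\end{definition}

\section{Sharp omitted-variable bias from one decomposition}

Section \ref{sec::review} states the theorem. Section \ref{sec::decomp} introduces
the decomposition, and Section \ref{sec::compare} explains what it saves. Complete
proofs are in the Supplementary Material.

\subsection{Review of \citet{zhang2022}'s theorem}\label{sec::review}

Let the outcome $y$, exposure $a$, covariates $c$, and unmeasured confounder $u$
be vectors, where $c$ contains the constant $1$. The long and short least squares
regressions are
$$
y=\gamma_1a+\gamma_2c+\gamma_3u+y_{\perp a,c,u},\qquad
y=\tilde\gamma_1a+\tilde\gamma_2c+y_{\perp a,c}.
$$

\begin{theorem}[\citealp{zhang2022}, Theorem 2]\label{thm::main}
Suppose that $(y,a,u)_{\perp c}$ has an invertible covariance matrix.

(i) The coefficients of $a$ satisfy
$$
\gamma_1=\tilde\gamma_1-\cov(y_{\perp a,c})^{1/2}R_{y\sim u\mid a,c}
\cov(u_{\perp a,c})^{-1/2}\cov(u_{\perp c})^{1/2}R_{a\sim u\mid c}^{\T}
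\cov(a_{\perp c})^{-1/2},
$$
where
$$
\cov(u_{\perp a,c})=\cov(u_{\perp c})-\cov(u_{\perp c})^{1/2}
R_{a\sim u\mid c}^{\T}R_{a\sim u\mid c}\cov(u_{\perp c})^{1/2}.
$$

(ii) Keep $(y,a,c)$ fixed and let $q=\dim(u)$. For every
$B\in\mathbb{B}_{\dim(y)\times q}$, $A\in\mathbb{B}_{\dim(a)\times q}$, and
$Q\in\mathbb{S}_q^{++}$, there is a confounder $u^*$ such that
$(y,a,u^*)_{\perp c}$ has an invertible covariance matrix and
$$
R_{y\sim u^*\mid a,c}=B,\qquad R_{a\sim u^*\mid c}=A,\qquad \cov(u^*_{\perp c})=Q.
$$
\end{theorem}

For scalar $u$, the second identity in (i) turns the factor
$\cov(u_{\perp a,c})^{-1/2}\cov(u_{\perp c})^{1/2}$ into
$(1-\|R_{a\sim u\mid c}\|_2^2)^{-1/2}$. This gives Theorem 1 of \citet{zhang2022}.

\subsection{Introducing the decomposition}\label{sec::decomp}

Write each residual as the square root of its covariance times its whitened
version:
\begin{equation}\label{eq::white}
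a_{\perp c}=L_ae_a,\qquad y_{\perp a,c}=L_ye_y,\qquad
u_{\perp c}=S_0w_0,\qquad u_{\perp a,c}=S_1w_1.
\end{equation}
The two partial correlations are then
$$
R_a=R_{a\sim u\mid c}=\cov(e_a,w_0),\qquad R_y=R_{y\sim u\mid a,c}=\cov(e_y,w_1).
$$
Projecting the confounder onto $e_a$ gives the decomposition
\begin{equation}\label{eq::key}
u_{\perp c}=S_0R_a^{\T}e_a+S_1w_1.
\end{equation}

Each assertion of Theorem \ref{thm::main} is a reading of \eqref{eq::key}. Adding
$u$ to the regression adds $L_yR_yw_1$ to the fitted value, and \eqref{eq::key}
displays the coefficient of $a$ in $w_1$. This is the OVB formula. The covariance
of \eqref{eq::key} is the second identity in (i). Finally, $w_1$ can be exchanged
for any other white vector orthogonal to $(a,c)$ without affecting $S_0$ or $R_a$.
We can choose that vector to have the desired covariance with $e_y$, which is
sharpness.

\subsection{Comparison with the original proof}\label{sec::compare}

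For (i), \citet{zhang2022} invoke Cochran's formula, evaluate both of its factors
by partial regression, and convert the resulting covariances to partial
correlations. For (ii), they encode the targets in two block covariance matrices
and prove both positive definite by the Schur complement criterion, their Lemma
S5. Their Lemma S6 then realizes compatible block matrices by a random vector. It
uses the criterion a third time and leaves the check of the covariance blocks to
the reader.

The proof in Section \ref{sec::proof-thm} replaces these tools by one projection
identity, and it includes every verification. The only positivity it needs is that
of $I-R^{\T}R$ when $\|R\|_2<1$. The original proof is also elementary, so the
saving is in auxiliary results and intermediate objects. In particular, our
confounder has the same linear part as theirs. Any proof must produce that part,
because the parameters determine the projection of $u_{\perp c}$ onto the
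observables. The saving is larger for mediation, to which we now turn.

\section{Sharp sensitivity bounds for the Baron--Kenny approach}

Let $a$ and $y$ be scalars and let $m$ be a vector of mediators. Throughout this
section, suppose that $(y,m,a,u)_{\perp c}$ has an invertible covariance matrix.
In the regressions
\begin{align*}
m&=\beta_1a+\beta_2c+\beta_3u+m_{\perp a,c,u},\\
y&=\theta_1a+\theta_2^{\T}c+\theta_3^{\T}m+\theta_4^{\T}u+y_{\perp a,m,c,u},
\end{align*}
the direct effect is $\theta_1$ and the indirect effect is $\theta_3^{\T}\beta_1$.
Tildes mark the coefficients obtained without $u$.

\subsection{Parameterization of the direct and indirect effects}

Keep the notation of \eqref{eq::white} for $a$ and $u$. In the same way, and
redefining the symbols for $y$, write
$$
m_{\perp a,c}=L_me_m,\qquad y_{\perp a,m,c}=L_ye_y,\qquad u_{\perp a,m,c}=S_2w_2.
$$
Let $R_m=R_{m\sim u\mid a,c}$ and $R_y=R_{y\sim u\mid a,m,c}$, and define
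\begin{equation}\label{eq::phi}
f=S_1^{-1}S_0R_a^{\T},\quad g=S_1S_2^{-1}R_y^{\T},\qquad
\phi_1=g^{\T}f,\quad \phi_2=R_mg,\quad \phi_3=R_mf.
\end{equation}

\begin{proposition}\label{prop::effects}
(i) We have $S_1^2=S_0(I-R_a^{\T}R_a)S_0$, $S_2^2=S_1(I-R_m^{\T}R_m)S_1$, and
$$
\theta_1=\tilde\theta_1-\frac{L_y}{L_a}\phi_1+L_y\tilde\beta_1^{\T}L_m^{-1}\phi_2,
\qquad
\theta_3=\tilde\theta_3-L_yL_m^{-1}\phi_2,\qquad
\beta_1=\tilde\beta_1-\frac{L_m\phi_3}{L_a}.
$$

(ii) With $(y,m,a,c)$ fixed, every choice of $R_y,R_m,R_a$ of norm less than $1$
and of positive definite $\cov(u_{\perp c})$ is realized by a confounder that
meets the invertibility assumption.
\end{proposition}

Proposition \ref{prop::effects} recovers the parameterization of \citet{zhang2022}
and their Corollaries 1 and 2. They first express $\theta_1$ through
$R_{a\sim u\mid m,c}$ and then eliminate that parameter using their Lemma S2 and
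Propositions 1 and 3. In our derivation it never appears. The $\phi_j$ in
\eqref{eq::phi} equal their $\phi_j$ for scalar $u$, and their $\phi_j^*$ under
their normalization $S_1=I$.\footnote{To compare the formulas for $\theta_3$ and
$\beta_1$, interchange their labels $T_3$ and $T_4$.}

\subsection{Ranges under upper bounds on the partial correlations}

Fix $\rho_y,\rho_m,\rho_a\in[0,1)$, put $\kappa=\rho_a/(1-\rho_a)$, and let $u$
run over all confounders of dimension $q$ with
\begin{equation}\label{eq::bounds}
\|R_y\|_2^2\le\rho_y,\qquad \|R_m\|_2^2\le\rho_m,\qquad \|R_a\|_2^2\le\rho_a.
\end{equation}

\begin{proposition}\label{prop::range}
(i) The attainable values of $(\phi_1,\phi_2)$ are the pairs $(x_1,x_2)$ with
$$
x_1^2\le\kappa(\rho_y+\|x_2\|_2^2),\qquad
\|x_2\|_2^2\le\frac{\rho_m\rho_y}{1-\rho_m}.
$$

(ii) The attainable values of $(\phi_2,\phi_3)$ are the pairs $(x_2,x_3)$ with
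$$
\|x_2\|_2^2\le\frac{\rho_m\rho_y}{1-\rho_m},\qquad \|x_3\|_2^2\le\rho_m\kappa,
\qquad \mathrm{rank}(x_2,x_3)\le q.
$$

(iii) If $q\ge2$, the attainable values of $(\phi_1,\phi_2,\phi_3)$ are the
triples $(x_1,x_2,x_3)$ with $0\preceq H$ and $X^{\T}X\preceq\rho_mH$, where
$$
X=(x_2,x_3),\qquad
H=\begin{pmatrix}\rho_y+\|x_2\|_2^2&x_1\\ x_1&\kappa\end{pmatrix}.
$$
\end{proposition}

Part (i) governs the direct effect and part (ii) the indirect effect. Together
they give Propositions 2 and 4 of \citet{zhang2022}, with the collinearity
condition for scalar $u$ read as $\mathrm{rank}(x_2,x_3)\le1$. Part (iii) governs
the two effects jointly and appears to be new. It shows that two confounders
produce every combination of biases that any larger number can.

\section{Discussion}

Our arguments use orthogonality and never require independence. They therefore
apply to sample least squares by taking the empirical distribution. With $n$
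observations, the auxiliary vector in the proof of Theorem \ref{thm::main}(ii)
exists whenever $n\ge\dim(c)+\dim(a)+\dim(y)+q$.

We have treated the bias and its range, and have not revisited the bootstrap
inference or benchmarking of \citet{zhang2022}. Combining their bootstrap with
Proposition \ref{prop::range}(iii) would be a natural way to compute robustness
values for hypotheses that involve both effects.

\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\Large\bfseries Supplementary material
\end{center}

Sections \ref{sec::proof-lem} and \ref{sec::proof-thm} contain the entire proof of
Theorem \ref{thm::main}. Section \ref{sec::proof-prop} treats mediation.

\section{Proofs}

\subsection{A projection lemma}\label{sec::proof-lem}

\begin{lemma}\label{lem::proj}
Let $z$ contain the constant $1$, and let $e$ be the whitened version of
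$x_{\perp z}$. Every random vector $t$ satisfies
$t_{\perp z}=\cov(t_{\perp z},e)\,e+t_{\perp x,z}$.
\end{lemma}

\begin{proof}
The vector $t_{\perp z}-\cov(t_{\perp z},e)\,e$ is orthogonal to $(z,e)$ and
differs from $t$ by a linear function of $(z,e)$. Since $(z,e)$ and $(z,x)$ span
the same space, it equals $t_{\perp x,z}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm::main}}\label{sec::proof-thm}

By assumption, no nontrivial linear combination of the coordinates of $(y,a,u)$
lies in the span of $c$. Hence the four matrices in \eqref{eq::white} are
invertible, and a linear function of $(a,c,u)$ has a unique coefficient of $a$.

\begin{proof}[Proof of (i)]
Lemma \ref{lem::proj}, with $(t,x,z)=(u,a,c)$ and then $(t,x,z)=(y,u,(a,c))$,
gives
\begin{equation}\label{eq::two}
u_{\perp c}=S_0R_a^{\T}e_a+S_1w_1,\qquad y_{\perp a,c}=L_yR_yw_1+y_{\perp a,c,u}.
\end{equation}
Since $(e_a,w_1)$ is white, the first equation yields the covariance identity
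$S_0^2=S_0R_a^{\T}R_aS_0+S_1^2$. By the second, the long fitted value minus the
short one is $L_yR_yw_1$. By the first again, this difference equals
$$
L_yR_yS_1^{-1}\bigl(u-S_0R_a^{\T}L_a^{-1}a\bigr)+\text{a linear function of }c.
$$
Its coefficient of $a$ is
$\gamma_1-\tilde\gamma_1=-L_yR_yS_1^{-1}S_0R_a^{\T}L_a^{-1}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $v$ be a white $q$-vector orthogonal to $(y,a,c)$, such as the whitened
version of $u_{\perp y,a,c}$ or an independent standard normal vector. Because
$\|A\|_2,\|B\|_2<1$, the matrices $S=Q^{1/2}$, $T=\{S(I-A^{\T}A)S\}^{1/2}$, and
$D=(I-B^{\T}B)^{1/2}$ are positive definite. Use \eqref{eq::key} as a definition:
\begin{equation}\label{eq::build}
u^*=SA^{\T}e_a+Tw,\qquad\text{where } w=B^{\T}e_y+Dv.
\end{equation}
The vector $w$ is white and orthogonal to $(a,c)$. So $u^*_{\perp c}=u^*$, with
covariance $SA^{\T}AS+T^2=Q$, and $u^*_{\perp a,c}=Tw$, with whitened version $w$.
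Therefore
$$
R_{a\sim u^*\mid c}=\cov(e_a,S^{-1}u^*)=A,\qquad
R_{y\sim u^*\mid a,c}=\cov(e_y,w)=B.
$$
Finally, $TD$ is invertible, so $(y,a,u^*)_{\perp c}$ spans the same space as the
white vector $(e_y,e_a,v)$ of equal dimension. Its covariance is thus invertible.
\end{proof}

\subsection{Proofs of Propositions \ref{prop::effects} and \ref{prop::range}}
\label{sec::proof-prop}

\begin{proof}[Proof of Proposition \ref{prop::effects}]
For (i), apply Theorem \ref{thm::main}(i) with $(y,a,c)$ replaced by $(m,a,c)$ and
then by $(y,m,(a,c))$. This gives the formulas for $\beta_1$, $S_1^2$, $\theta_3$,
and $S_2^2$. In these two cases, \eqref{eq::two} also shows that
$$
u_{\perp c}=S_0R_a^{\T}e_a+S_1R_m^{\T}e_m+S_2w_2,
$$
and that the long fitted value of $y$ minus the short one is
$$
L_yR_yw_2=L_y\bigl(R_yS_2^{-1}u_{\perp c}-\phi_1e_a-\phi_2^{\T}e_m\bigr).
$$
As linear functions of $(a,m,c,u)$, the vectors $u_{\perp c}$, $e_a$, and $e_m$
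have coefficients of $a$ equal to $0$, $1/L_a$, and $-L_m^{-1}\tilde\beta_1$. The
formula for $\theta_1$ follows.

For (ii), let $A$ and $Q$ be the targets for $R_a$ and $\cov(u_{\perp c})$, and
define $S$ and $T$ as in \eqref{eq::build}. That construction, applied to
$(y,m,(a,c))$, gives a vector $u'$ orthogonal to $(a,c)$ with covariance $T^2$ and
the desired $R_m$ and $R_y$. Put $u^*=SA^{\T}e_a+u'$. Then $u^*_{\perp a,c}=u'$, so
$R_m$ and $R_y$ are unchanged. As before, $\cov(u^*_{\perp c})=Q$ and
$R_{a\sim u^*\mid c}=A$. Both $a_{\perp c}$ and $(y,m,u^*)_{\perp a,c}$ have
invertible covariance, and hence so does $(y,m,a,u^*)_{\perp c}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop::range}]
The formulas for $S_1^2$ and $S_2^2$ give
$$
\|f\|_2^2=R_a(I-R_a^{\T}R_a)^{-1}R_a^{\T}=\frac{\|R_a\|_2^2}{1-\|R_a\|_2^2},\qquad
\|R_y\|_2^2=g^{\T}(I-R_m^{\T}R_m)g.
$$
Thus \eqref{eq::bounds} is equivalent to
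\begin{equation}\label{eq::fg}
\|f\|_2^2\le\kappa,\qquad \|R_m\|_2^2\le\rho_m,\qquad
\|g\|_2^2\le\rho_y+\|R_mg\|_2^2.
\end{equation}
Every triple $(f,R_m,g)$ satisfying \eqref{eq::fg} comes from a confounder. To see
this, take $S_0=(I+ff^{\T})^{1/2}$, $R_a^{\T}=S_0^{-1}f$, and
$R_y^{\T}=(I-R_m^{\T}R_m)^{1/2}g$. Then
$\|R_a\|_2^2=\|f\|_2^2/(1+\|f\|_2^2)<1$ and $\|R_y\|_2^2\le\rho_y<1$, so
Proposition \ref{prop::effects}(ii) applies. The resulting confounder has $S_1=I$
and $S_2=(I-R_m^{\T}R_m)^{1/2}$, so it has the given $f$ and $g$. It remains to
find the values of $(g^{\T}f,R_mg,R_mf)$ under \eqref{eq::fg}.

The Cauchy--Schwarz inequality and the bound on $R_m$ give
$$
\phi_1^2\le\kappa(\rho_y+\|\phi_2\|_2^2),\qquad
\|\phi_2\|_2^2\le\rho_m(\rho_y+\|\phi_2\|_2^2),\qquad
\|\phi_3\|_2^2\le\rho_m\kappa.
$$
Moreover, $\phi_2$ and $\phi_3$ lie in the span of the $q$ columns of $R_m$. So
the conditions in (i) and (ii) are necessary.

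To attain a pair in (i), let $s=(\rho_y+\|x_2\|_2^2)^{1/2}$ and take a unit vector
$h\in\mathbb{R}^q$. The choice $g=sh$, $f=x_1h/s$, $R_m=x_2h^{\T}/s$ satisfies
\eqref{eq::fg} and gives $(\phi_1,\phi_2)=(x_1,x_2)$. If $s=0$, the pair is zero
and the zero triple attains it.

To attain a pair in (ii), let the $q$ columns of $U$ consist of an orthonormal
basis of the span of $x_2$ and $x_3$, padded with zero columns. The choice
$R_m=\rho_m^{1/2}U$, $g=\rho_m^{-1/2}U^{\T}x_2$, $f=\rho_m^{-1/2}U^{\T}x_3$
satisfies \eqref{eq::fg} and gives $(\phi_2,\phi_3)=(x_2,x_3)$. If $\rho_m=0$, the
pair is again zero.

For (iii), suppose that $(x_1,x_2,x_3)$ is attained, and let $G=(g,f)$. By
\eqref{eq::fg}, $H-G^{\T}G$ is diagonal with nonnegative entries. Since $X=R_mG$,
we get $0\preceq H$ and $X^{\T}X\preceq\rho_mG^{\T}G\preceq\rho_mH$.

For the converse, we use the factorization argument of \citet{douglas1966}. As
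$q\ge2$, we can choose a $q\times2$ matrix $G=(g,f)$ with $G^{\T}G=H$. Then
$\|Xt\|_2^2\le\rho_m\|Gt\|_2^2$ for all $t\in\mathbb{R}^2$. So $Gt\mapsto Xt$ is a
well-defined linear map on the column space of $G$, with norm at most
$\rho_m^{1/2}$. Extend it by zero on the orthogonal complement to obtain $R_m$.
The triple $(f,R_m,g)$ satisfies \eqref{eq::fg} and attains $(x_1,x_2,x_3)$.
\end{proof}

\end{document}
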